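# Existence of Solutions of Weakly Quasimonotone Implicit Vector Variational Inequalities under Hemicontinuity and an Interior Point Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that a generalized implicit vector variational inequality on a weakly compact convex subset $K$ of a Banach space has a weak solution if its data are weakly quasimonotone and hemicontinuous on a convex set $\Omega\supseteq K$ whose interior meets $K$. The implicit function is assumed to be continuous and cone convex in its last argument, to be nonnegative on the diagonal, and to have a compact set of values at each pair of points. These three assumptions are automatic for ordinary single-valued vector variational inequalities. The criterion space is arbitrary, and no local boundedness, complete continuity or weak closedness is assumed. Under weak pseudomonotonicity, the result extends to systems with an arbitrary index set. The solution set need not be weakly closed, so the usual intersection argument is unavailable. We obtain a solution instead from the Fréchet derivative of a convex gap function.

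**Keywords** Implicit vector variational inequalities · Weak pseudomonotonicity · Weak quasimonotonicity · Hemicontinuity · Gap functions · Maximal elements

## 1 Introduction

By the theorem of Browder [1] and Hartman and Stampacchia [2], a monotone variational inequality on a weakly compact convex set is solvable as soon as its operator is continuous along segments. The theorem is useful because it combines compactness in the weak topology with no continuity requirement in that topology. Much work has been devoted to finding its counterpart for vector problems and for systems. See for example [3–7].

Al-Homidan, Ansari and Schaible [7] considered five types of systems of generalized implicit vector variational inequalities and four types of pseudomonotonicity. Their existence theorems under monotonicity use the strongest type. For *weak* pseudomonotonicity, they obtained a relation between two of the problems but no existence theorem.

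The earlier existence proofs known to us for weakly pseudomonotone maps need the Minty inequalities to define closed sets in a topology for which the feasible set $K$ is compact. For weakly compact $K$, one assumes that the values of the map are norm compact. In addition, one assumes that the operators are completely continuous, as in Daniilidis and Hadjisavvas [3], or that $Y\setminus(-\operatorname{int}C)$ is weakly closed, as in Konnov and Yao [4]. The last condition forces the ordering cone $C$ to contain a subspace of finite codimension, so it allows in effect only finitely many criteria. The same difficulty arises for relaxed one-sided Lipschitz inclusions. These were solved in finite dimensions by Beyn and Rieger [8], and in Hilbert spaces, under additional compactness or weak continuity assumptions, by Rieger and Weth [9]. Without such assumptions, a weak limit of solutions need not be a solution (Example 5.1).

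In this paper, we show that solutions exist nevertheless. For convex implicit problems with pointwise compact values, weak quasimonotonicity and hemicontinuity suffice, provided that they hold on a convex set $\Omega\supseteq K$ with $K\cap\operatorname{int}\Omega\ne\emptyset$. This condition is familiar from Rockafellar's sum theorem [10]. It holds if $K$ has an interior point or if $\Omega$ is open. Under it, our result also extends the scalar quasimonotone theory, for which see [11], to a much weaker monotonicity notion and to arbitrary criterion spaces.

In Sect. 2, we formulate the problems, and in Sect. 3 we collect known results. In Sect. 4, we study a convex gap function of Minty type in a suitably normed reflexive space, and prove that it equals the farthest distance to the solution set. In Sect. 5, we deduce a maximal element theorem, the existence results for single inequalities and for systems, and a surjectivity theorem. We also show that the pseudomonotonicity$^+$ of [7] is not sufficient for existence.

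## 2 Formulations

Let $I$ be a nonempty index set. For each $i\in I$, let $X_i$ be a real Banach space and let $K_i\subseteq\Omega_i\subseteq X_i$ be nonempty convex sets, with $K_i$ weakly compact. Put $K=\prod_iK_i$ and $\Omega=\prod_i\Omega_i$. Let $Y_i$ be a real topological vector space. For $x\in\Omega$, let $C_i(x)\ne Y_i$ be a closed convex cone with nonempty interior, and let $F_i(x)$ be a nonempty subset of a set $U_i$. Given $\psi_i:U_i\times\Omega_i\times\Omega_i\to Y_i$, we write
$$\Psi_i(x,y_i)=\{\psi_i(u,x_i,y_i):u\in F_i(x)\}.$$
We keep the numbering of the problems used in [7].

**Problem P2** Find $\bar x\in K$ and $\bar u_i\in F_i(\bar x)$, $i\in I$, such that
$$\psi_i(\bar u_i,\bar x_i,y_i)\notin-\operatorname{int}C_i(\bar x),\quad\forall i\in I,\ \forall y_i\in K_i.$$

**Problem P3** Find $\bar x\in K$ such that
$$\Psi_i(\bar x,y_i)\not\subseteq-\operatorname{int}C_i(\bar x),\quad\forall i\in I,\ \forall y_i\in K_i.$$

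**Problem P5** For constant cones $C_i$, find $\bar x\in K$ such that
$$\Psi_i(y,\bar x_i)\not\subseteq\operatorname{int}C_i,\quad\forall i\in I,\ \forall y\in K.$$

Solutions of Problems P2 and P3 are called strong and weak solutions, respectively. They coincide for single-valued maps. The *linear case* is the case in which $U_i=L(X_i,Y_i)$, the space of continuous linear operators, and $\psi_i(u,x_i,y_i)=u(y_i-x_i)$. When $I$ is a singleton, we omit the index.

We use the following assumptions, for all $i\in I$ and $x,y\in\Omega$.

**(H1)** For $u\in F_i(x)$, we have $\psi_i(u,x_i,x_i)\in C_i(x)$, and $\psi_i(u,x_i,\cdot)$ is norm continuous and $C_i(x)$-convex.

**(H2)** The set $\Psi_i(x,y_i)$ is compact.

**(H3)** $K_i\cap\operatorname{int}\Omega_i\ne\emptyset$.

In the linear case, (H1) always holds. In that case (H2) holds if $F_i$ is single-valued, or if $Y_i=\mathbb R$ and $F_i$ has weak\* compact values.

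**Definition 2.1** Write $x^t=x+t(y-x)$. The family $\{F_i\}_{i\in I}$ is called, with respect to $\{\psi_i\}_{i\in I}$:

(i) *weakly pseudomonotone* if, for all $i$ and all $x,y\in\Omega$,
$$\Psi_i(y,x_i)\subseteq\operatorname{int}C_i(y)\ \Rightarrow\ \Psi_i(x,y_i)\subseteq-\operatorname{int}C_i(x);$$

(ii) *weakly quasimonotone* if, for all $i$ and all $x,y\in\Omega$,
$$\Psi_i(y,x_i)\subseteq\operatorname{int}C_i(y)\ \Rightarrow\ \Psi_i(x,y_i)\subseteq-C_i(x);$$

(iii) *hemicontinuous* if, for all $i$ and all $x,y\in\Omega$,
$$\Psi_i(x,y_i)\subseteq-\operatorname{int}C_i(x)\ \Rightarrow\ \Psi_i(x^t,y_i)\subseteq-\operatorname{int}C_i(x^t)\ \text{ for all small }t>0.$$

**Remark 2.1** Clearly (i) implies (ii). For constant cones, (i) is the contrapositive of [7, Definition 5.1(iii)], and under it every solution of Problem P3 solves Problem P5. For constant cones, (iii) follows from the generalized hemicontinuity of [7] together with the identity $\psi_i(u,x_i^t,y_i)=(1-t)\psi_i(u,x_i,y_i)$, which holds in the linear case. For moving cones, [7] uses $C_i(x)$ on both sides of (i). Example 5.2 explains our change.

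## 3 Preliminaries

Topological notions in Banach spaces refer to the norm unless otherwise stated. We write $B(x,r)$ for the closed ball, $\operatorname{cl}A$ for the closure and $\overline{\operatorname{co}}\,A$ for the closed convex hull, and we put $\operatorname{dist}(a,\emptyset)=\infty$. If $A$ is open and convex, then
$$\operatorname{int}\operatorname{cl}A=A,\qquad(1-\sigma)\operatorname{cl}A+\sigma A\subseteq A\quad(0<\sigma\le1).\tag{1}$$

A norm is *locally uniformly rotund* (in short, LUR) if $2\|x\|^2+2\|x_n\|^2-\|x+x_n\|^2\to0$ implies $x_n\to x$. In a reflexive space with an LUR norm, a nonempty closed convex set has a unique point nearest to a given point, and every minimizing sequence converges to it.

**Lemma 3.1** (See [12, 13]) *Every weakly compact subset of a Banach space $X$ is a bounded subset of a reflexive Banach space continuously embedded in $X$. Every reflexive Banach space has an equivalent LUR norm.*

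**Lemma 3.2** (See [14]) *A finite lower semicontinuous convex function on an open convex subset of a Banach space is continuous. A continuous convex function on a reflexive Banach space is Fréchet differentiable on a dense set.*

**Lemma 3.3** (See [15]) *Let $\Phi$ be real-valued, upper semicontinuous and bounded above on a nonempty complete metric space $(M,\varrho)$, and let $\varepsilon,\varepsilon'>0$. Then there is $z\in M$ such that $\Phi(z)\ge\sup\Phi-\varepsilon$ and $\Phi(x)\le\Phi(z)+\varepsilon'\varrho(x,z)$ for all $x\in M$.*

**Lemma 3.4** (See [16]) *Let $C\neq Y$ be a closed convex cone in a topological vector space $Y$, and let $c\in\operatorname{int}C$. Then $\xi_C(y)=\inf\{\alpha:y\in\alpha c-C\}$ is finite, continuous, sublinear and nondecreasing with respect to $C$. Moreover, $\xi_C(y)<0$ if and only if $y\in-\operatorname{int}C$, and $\xi_C(y)\le0$ if and only if $y\in-C$.*

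## 4 Gap Functions

We retain from a variational inequality only its cones of descent directions.

**Definition 4.1** Let $K$ be a nonempty weakly compact convex subset of a Banach space $X$. Let $D:K\to2^X$ have values that are convex, stable under multiplication by positive numbers, do not contain $0$, and may be empty. Put
$$P(x)=K\cap(x+D(x)),\qquad R(x)=\operatorname{cl}(\{x\}\cup P(x)),\qquad S=\{x\in K:P(x)=\emptyset\}.$$
We call $D$ a *descent field* if:

**(D1)** the graph of $D$ is open in $K\times X$;

**(D2)** whenever $x\in K\setminus S$, $y\in K$ and $y-x\in D(y)$, we have $y-x\in\operatorname{cl}D(x)$.

Throughout the rest of this section, $X$ is reflexive with an LUR norm, $D$ is a descent field, and $\Delta=\operatorname{diam}K$. We have $R(x)=\{x\}$ for $x\in S$ and $R(x)=\operatorname{cl}P(x)$ otherwise. Thus $R(x)$ is convex, and the *gap function*
$$g(a)=\sup_{x\in K}\operatorname{dist}(a,R(x)),\qquad a\in X,$$
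is finite, convex and $1$-Lipschitz. We shall prove that each point of Fréchet differentiability of $g$ determines a point of $S$.

The use of generic points $a$ is modeled on the theory of farthest points [17]. The step toward a best reply in Lemma 4.1 resembles descent methods for gap functions [18]. Since $D$ has no modulus of continuity, we apply this step to a whole ball of points at once, and then contract the ball to a point.

For $x\in K$, $r\ge0$ and $0<\lambda\le1$, let $Q_\lambda(x,r)$ be the set of all $y\in K$ for which there is $r'>r$ such that
$$y-x+\lambda^{-1}(x-w)\in D(w),\qquad\forall w\in K\cap B(x,r').\tag{2}$$
Condition (2) says that $(1-\lambda)x+\lambda y\in P(w)$ for all these $w$. The set $Q_\lambda(x,r)$ is convex and decreases as $r$ increases.

**Lemma 4.1** *Let $a\in X$, $\eta>0$ and $Q=Q_\lambda(x,r)\ne\emptyset$. Let $v$ be the point of $\operatorname{cl}Q$ nearest to $a$, and put*
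$$x_t=x+t\lambda(v-x),\qquad\lambda_t=\frac{\lambda(1-t)}{1-t\lambda},\qquad r_t=(1-t)r+\eta t.$$
*Then $\operatorname{dist}(a,Q_{\lambda_t}(x_t,r_t))\ge\operatorname{dist}(a,Q)$ for all small $t>0$.*

*Proof* Write $\pi(y)=(1-\lambda)x+\lambda y$, and consider the convex sets
$$A_t=\{y\in K:\pi(y)\in P(w)\text{ for all }w\in K\cap B(x_t,r_t)\}.$$
We have $0<\lambda_t\le\lambda$ and
$$(1-\lambda_t)x_t+\lambda_ty=\pi\big(v+(\lambda_t/\lambda)(y-v)\big).$$
Hence, if $Q_{\lambda_t}(x_t,r_t)$ contains a point closer to $a$ than $v$, so does $A_t$. It suffices to exclude the latter for small $t$.

Each point of $Q$ belongs to $A_t$ for all small $t$. Therefore $\operatorname{dist}(v,A_t)\to0$ as $t\to0^+$.

We next show that
$$A_t\cap B(v,\eta/2)\subseteq\operatorname{cl}Q.\tag{3}$$
Fix $y_0\in Q$, with a corresponding radius $r'$ in (2). Let $y\in A_t\cap B(v,\eta/2)$, and let $w\in K$ satisfy $\|w-x\|\le\min\{r',r+\eta t/2\}$. Put $w_t=(1-t)w+t\pi(y)\in K$. Since $x_t=(1-t)x+t\pi(v)$,
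$$\|w_t-x_t\|\le(1-t)(r+\eta t/2)+t\eta/2\le r_t.$$
So $\pi(y)-w_t\in D(w_t)$, and hence $w_t-w\in D(w_t)$. Also $w\notin S$, because $\pi(y_0)\in P(w)$. By (D2), $\pi(y)-w\in\operatorname{cl}D(w)$. It follows from (1) that $(1-\sigma)y+\sigma y_0\in Q$ for $0<\sigma\le1$, which proves (3).

Suppose now that $t_n\to0^+$, $y_n\in A_{t_n}$ and $\|y_n-a\|<\|v-a\|$. By (3), $\|y_n-v\|>\eta/2$. Choose $v_n\in A_{t_n}$ with $v_n\to v$. For large $n$, the segment $[v_n,y_n]$ contains a point $z_n$ with $\|z_n-v\|=\eta/2$. Then $z_n\in\operatorname{cl}Q$ by (3), and $\limsup\|z_n-a\|\le\|v-a\|$. Thus $(z_n)$ is a minimizing sequence and must converge to $v$, a contradiction. □

Let $z\in K\setminus S$ and $e\in P(z)$. By (D1), there is $\beta>0$ such that
$$e-x+k\in D(w)\qquad\text{whenever }x,w\in K\cap B(z,3\beta)\text{ and }\|k\|\le\beta.\tag{4}$$
For small $t>0$, the point $w=z+t(e-z)$ satisfies $w-z\in D(w)$. Since $0\notin D(w)$, (1) gives $z-w\notin\operatorname{cl}D(w)$. Thus
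$$z\notin R(z+t(e-z))\qquad\text{for all small }t>0.\tag{5}$$

In the next two lemmas, $z,e,\beta$ are fixed as in (4), and $y_\sigma=(1-\sigma)y+\sigma e$.

Let $x_0\in K$, and let $V\subseteq K$ be nonempty, closed and convex. Let $0<s<\beta/2$ and $0\le\mu_1<\mu_0\le1$, with $1-\mu_0+\mu_1>0$. For $\mu\in J=[\mu_1,\mu_0]\setminus\{0\}$, define
$$\lambda(\mu)=\frac{\mu}{1-\mu_0+\mu},\qquad r(\mu)=s\mu(2-\mu),$$
$$V_\mu=(1-\mu_0+\mu)x_0+(\mu_0-\mu)V,\qquad Q[x,\mu]=Q_{\lambda(\mu)}(x,r(\mu)).$$
Note that $r(\mu)\le s$ and $r(\mu)\le2s\lambda(\mu)<\beta\lambda(\mu)$. By (4), $e\in Q[x,\mu]$ whenever $x\in K\cap B(z,2\beta)$.

**Lemma 4.2** *Let $a\in X$, $\ell\in\mathbb R$ and*
$$M=\{(x,\mu):\mu\in J,\ x\in V_\mu,\ \operatorname{dist}(a,Q[x,\mu])\ge\ell\}.$$
*Assume that the following conditions hold:*

(i) *$V_\mu\subseteq B(z,2\beta)$ for all $\mu\in J$.*

(ii) *$(x_0,\mu_0)\in M$.*

(iii) *For each $(x,\mu)\in M$, the point of $\operatorname{cl}Q[x,\mu]$ nearest to $a$ belongs to $V$.*

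*Then $\operatorname{cl}M$ contains a point $(x,\mu_1)$. If $\mu_1>0$, this point belongs to $M$.*

*Proof* We first show that every $(x,\mu)\in\operatorname{cl}M$ with $\mu>0$ belongs to $M$. Let $(x_n,\mu_n)\in M$ converge to it, and write $\lambda=\lambda(\mu)$ and $\lambda_n=\lambda(\mu_n)$. Since $V$ is closed and bounded, $x\in V_\mu$.

Take $y\in Q[x,\mu]$, with a radius $r'<\beta\lambda$ in (2), and take $0<\sigma<1$. For $w\in K\cap B(x,r')$,
$$y_\sigma-x_n+\frac{x_n-w}{\lambda_n}=(1-\sigma)\Big[y-x+\frac{x-w}\lambda\Big]+\sigma\Big[e-x+\frac{x-w}\lambda+k_n(w)\Big],$$
where $k_n(w)\to0$ uniformly in $w$. By (2) and (4), both brackets belong to $D(w)$ for large $n$. Since $r'-\|x_n-x\|>r(\mu_n)$ for large $n$, we get $y_\sigma\in Q[x_n,\mu_n]$, and so $\|y_\sigma-a\|\ge\ell$. Letting $\sigma\to0$, we obtain $(x,\mu)\in M$.

Put $L=1+\Delta/(1-\mu_0+\mu_1)$. By Lemma 3.3, applied to $\Phi(x,\mu)=-\mu$, there is $(x,\mu)\in\operatorname{cl}M$ such that
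$$\mu-\mu'\le\frac{\|x-x'\|+|\mu-\mu'|}{2L},\qquad\forall(x',\mu')\in\operatorname{cl}M.\tag{6}$$
Suppose that $\mu>\mu_1$. Then $(x,\mu)\in M$. Apply Lemma 4.1 to $Q[x,\mu]$ with $\eta=s\mu^2/2$, and put $\mu'=(1-t)\mu$. For small $t$, we have $\mu'\in J$ and
$$\lambda(\mu')=\lambda_t,\qquad r(\mu')=(1-t)r(\mu)+s\mu^2t(1-t)\ge r_t.$$
Moreover, $(1-t\lambda(\mu))(1-\mu_0+\mu)=1-\mu_0+\mu'$, so (iii) gives $x_t\in V_{\mu'}$. Hence $(x_t,\mu')\in M$. But
$$\|x_t-x\|+|\mu-\mu'|\le t\lambda(\mu)\Delta+t\mu\le L(\mu-\mu'),$$
contrary to (6). Therefore $\mu=\mu_1$. □

The next lemma replaces a small ball by a single point. It is essential that the radius does not depend on $x$ or $a$.

**Lemma 4.3** *For every $\varepsilon>0$, there is $r_\varepsilon\in(0,\beta/2)$ with the following property. For all $x\in K\cap B(z,\beta)$, $a\in X$ and $0\le r\le r_\varepsilon$, there is $x'\in K\cap B(x,\varepsilon)$ such that*
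$$\operatorname{dist}(a,Q_1(x,r))\le\operatorname{dist}(a,R(x'))+\varepsilon\le g(a)+\varepsilon.$$

*Proof* Choose $0<\sigma\le1/2$ with $2\sigma\Delta\le\min\{\varepsilon,\beta\}$. We use Lemma 4.2 with
$$x_0=x,\quad V=K,\quad s=\sigma\beta/3,\quad\mu_0=\sigma,\quad\mu_1=0,\quad\ell=\operatorname{dist}(a,Q[x,\sigma]).$$
Its conditions hold, since $V_\mu\subseteq B(x,\sigma\Delta)$. Put $r_\varepsilon=r(\sigma)<\sigma^2\beta$. It suffices to treat $r=r_\varepsilon$.

Let $y\in Q[x,\sigma]=Q_\sigma(x,r_\varepsilon)$. We have
$$y_\sigma-w=(1-\sigma)\Big[y-x+\frac{x-w}\sigma\Big]+\sigma\Big[e-x+\frac{2\sigma-1}{\sigma^2}(x-w)\Big].$$
By (2) and (4), both brackets belong to $D(w)$ for all $w\in K$ in a ball about $x$ of radius slightly larger than $r_\varepsilon$. Thus $y_\sigma\in Q_1(x,r_\varepsilon)$, and
$$\operatorname{dist}(a,Q_1(x,r_\varepsilon))\le\ell+\sigma\Delta.\tag{7}$$

Lemma 4.2 provides points $(x_n,\mu_n)\in M$ converging to some $(x',0)$. Then $\|x'-x\|\le\sigma\Delta$, $e\in P(x')$ and $\lambda_n=\lambda(\mu_n)\to0$. Let $y\in P(x')$. By (D1), for large $n$ and all $w\in K\cap B(x_n,\sigma\beta\lambda_n)$, we have $y-x_n\in D(w)$. By (4),
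$$y_\sigma-x_n+\frac{x_n-w}{\lambda_n}=(1-\sigma)(y-x_n)+\sigma\Big[e-x_n+\frac{x_n-w}{\sigma\lambda_n}\Big]\in D(w).$$
Since $r(\mu_n)\le2s\lambda_n<\sigma\beta\lambda_n$, it follows that $y_\sigma\in Q[x_n,\mu_n]$. Hence $\|y-a\|\ge\ell-\sigma\Delta$. As $R(x')=\operatorname{cl}P(x')$, we get $\operatorname{dist}(a,R(x'))\ge\ell-\sigma\Delta$. Together with (7), this proves the lemma. □

**Lemma 4.4** *Let $a\in X$ and $m(x)=\operatorname{dist}(a,R(x))$. Then $m$ is upper semicontinuous on $K$, and there are $x_n\in K$ such that $m(x_n)\to g(a)$ and $\|x_n-a\|\to g(a)$.*

*Proof* If $y\in P(x)$, then $y\in P(x')$ for all $x'\in K$ near $x$, by (D1). Also $x'\in R(x')$. This gives the upper semicontinuity.

Let $0<\varepsilon<1$ and $\Phi(x)=m(x)-\varepsilon\|x-a\|$. By Lemma 3.3, there is $z\in K$ with $\Phi(z)\ge\sup\Phi-\varepsilon$ and
$$\Phi(x)\le\Phi(z)+\varepsilon^2\|x-z\|,\qquad\forall x\in K.\tag{8}$$
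Then $g(a)\ge m(z)\ge g(a)-\varepsilon(1+\Delta)$. It remains to prove that the nonnegative number $\gamma=\|z-a\|-m(z)$ is at most $2\varepsilon\Delta$.

Assume that $\gamma>0$. Then $z\notin S$, and there is $e\in P(z)$ with $\|e-a\|\le\|z-a\|-\gamma/2$. Choose $\beta$ as in (4), and $0<\tau<1$ with $\tau\Delta\le\beta$. For $\delta>0$, apply Lemma 4.2 with
$$x_0=z,\quad V=K\cap B(a,\|e-a\|),\quad s=r_\delta,\quad\mu_0=1,\quad\mu_1=1-\tau,\quad\ell=m(z).$$
Here $\lambda(\mu)=1$ and $V_\mu\subseteq B(z,\beta)$. Condition (ii) holds because $Q_1(z,s)\subseteq P(z)$, and (iii) holds because $e\in Q[x,\mu]$.

We obtain $x\in(1-\tau)z+\tau V$ with $\operatorname{dist}(a,Q_1(x,r(\mu_1)))\ge m(z)$. Lemma 4.3 then gives $x'\in K$ such that
$$m(x')\ge m(z)-\delta,\qquad\|x'-a\|\le\|z-a\|-\tau\gamma/2+\delta,\qquad\|x'-z\|\le\tau\Delta+\delta.$$
Inserting $x'$ in (8) and letting $\delta\to0$, we find $\varepsilon\tau\gamma/2\le\varepsilon^2\tau\Delta$, as required. □

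The following lemma is a version of Šmulyan's differentiability argument; see [14].

**Lemma 4.5** *Let $g$ be Fréchet differentiable at $a$, with $g(a)>0$. There is $z\in X$ with $\|z-a\|=g(a)$ and the following property. For each $\delta>0$, there is $\varepsilon>0$ such that every nonempty convex set $A$ satisfying*
$$\operatorname{dist}(a,A)\ge g(a)-\varepsilon,\qquad\operatorname{dist}(b,A)\le g(b)+\varepsilon\quad\forall b\in X,\tag{9}$$
*also satisfies $(\operatorname{cl}A)\cap B(a,g(a)+\varepsilon)\subseteq B(z,\delta)$.*

*Proof* Put $p=-g'(a)$. Let $A_n$ satisfy (9) with $\varepsilon_n\to0$ and $\varepsilon_n<g(a)$. By separation, there are $p_n\in X^*$ of norm one with $p_n(y-a)\ge g(a)-\varepsilon_n$ for $y\in\operatorname{cl}A_n$. For $k\in X$,
$$g(a+k)+\varepsilon_n\ge\operatorname{dist}(a+k,A_n)\ge g(a)-\varepsilon_n-p_n(k).$$
Thus $(p-p_n)(k)\le2\varepsilon_n+o(\|k\|)$, with a remainder independent of $n$. Consequently $\|p_n-p\|\to0$.

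Such sequences $(A_n)$ exist among the sets $R(x)$, so $\|p\|=1$. By reflexivity, there is $z$ with $p(z-a)=\|z-a\|=g(a)$.

Now take any sequence $(A_n)$ as above, and any $y_n\in(\operatorname{cl}A_n)\cap B(a,g(a)+\varepsilon_n)$. Both $p(y_n-a)$ and $\|y_n-a\|$ tend to $g(a)$. Hence $\|(y_n-a)+(z-a)\|\to2g(a)$, and $y_n\to z$ because the norm is LUR. The assertion follows. □

**Theorem 4.1** *Let $X$ be reflexive with an LUR norm, and let $D$ be a descent field on $K$. Then $S\ne\emptyset$ and*
$$g(a)=\sup_{z\in S}\|z-a\|,\qquad\forall a\in X.\tag{10}$$
*The supremum is attained whenever $g$ is Fréchet differentiable at $a$.*

*Proof* Let $g$ be Fréchet differentiable at $a$. If $g(a)=0$, then $a\in R(x)$ for all $x\in K$, and $a\in S$ by (5). Assume that $g(a)>0$, and let $z$ be given by Lemma 4.5.

Take $x_n$ as in Lemma 4.4. Since $x_n\in R(x_n)$, Lemma 4.5 shows that $x_n\to z$. Hence $z\in K$ and, by upper semicontinuity,
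$$\operatorname{dist}(a,R(z))=g(a)=\|z-a\|.$$
So $z$ is the unique point of $R(z)$ nearest to $a$.

Suppose that $z\notin S$, and choose $e,\beta$ as in (4). Let $\varepsilon$ correspond to $\delta=\beta$ in Lemma 4.5, and put $s=r_\varepsilon$. The set $\operatorname{cl}Q_1(z,s)$ is nonempty and is contained in $R(z)$. By (5), it does not contain $z$. Therefore
$$\ell:=\operatorname{dist}(a,Q_1(z,s))>g(a).$$

Apply Lemma 4.2 with $x_0=z$, $V=K\cap B(z,\beta)$, $\mu_0=1$ and any $\mu_1\in(0,1)$. Conditions (i) and (ii) are clear. To check (iii), let $(x,\mu)\in M$. Then $x\in V$, and $A=Q_1(x,r(\mu))$ satisfies (9), by the definition of $M$ and Lemma 4.3. The point of $\operatorname{cl}A$ nearest to $a$ lies in $B(a,g(a)+\varepsilon)$, and hence in $V$ by Lemma 4.5.

Thus, for every $\mu_1\in(0,1)$, there is $x\in K\cap B(z,\beta)$ with
$$\operatorname{dist}(a,Q_1(x,r(\mu_1)))\ge\ell.$$
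Since $r(\mu_1)\to0$ as $\mu_1\to0$, this contradicts Lemma 4.3 with a tolerance smaller than $\ell-g(a)$. Hence $z\in S$.

The inequality $\ge$ in (10) holds because $R(x)=\{x\}$ on $S$. By Lemma 3.2, we have proved equality on a dense set. Both sides are $1$-Lipschitz, so equality holds everywhere. □

## 5 Existence Results

We begin with a maximal element theorem in which compactness refers to the weak topology and openness refers to the norm.

**Theorem 5.1** *Let $D$ be a descent field on a nonempty weakly compact convex subset $K$ of a real Banach space $X$. Then $S\ne\emptyset$, and $R(x)\cap\overline{\operatorname{co}}\,S\ne\emptyset$ for every $x\in K$.*

*Proof* By Lemma 3.1, $K$ is a bounded closed convex subset of a reflexive space $Z$ that is continuously embedded in $X$ and has an LUR norm $|\cdot|$. The field $x\mapsto D(x)\cap Z$ has the same sets $P(x)$ and $S$, and satisfies (D1) in $Z$. It also satisfies (D2). Indeed, if $e\in P(x)$ and $d\in Z\cap\operatorname{cl}_XD(x)$, then $d+t(e-x)\in D(x)\cap Z$ for all $t>0$. By Theorem 4.1, $S\ne\emptyset$.

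Let $\varphi\in X^*$, and let $a$ minimize $\varphi$ on $K$. For $\varepsilon>0$, the norm $(\varphi(\cdot)^2+\varepsilon^2|\cdot|^2)^{1/2}$ is an equivalent LUR norm on $Z$. Formula (10) for this norm gives
$$\min_{R(x)}\varphi-\varphi(a)\le\sup_S\varphi-\varphi(a)+\varepsilon\sup_{y\in K}|y-a|.$$
Hence $\min_{R(x)}\varphi\le\sup_S\varphi$ for all $\varphi\in X^*$. The weakly compact convex sets $R(x)$ and $\overline{\operatorname{co}}\,S$ cannot be strictly separated, so they meet. □

We now derive (D1) from continuity along segments. The category argument is in the spirit of the proof that monotone operators are locally bounded; see [14].

**Theorem 5.2** *Let $K\subseteq\Omega$ be convex subsets of a real Banach space $X$, with $K$ weakly compact and $K\cap\operatorname{int}\Omega\ne\emptyset$. Let $f:\Omega\times\Omega\to\mathbb R$. Assume that, for all $x,y\in\Omega$ and $x^t=x+t(y-x)$, the following conditions hold:*

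(i) *$f(x,x)\ge0$, and $f(x,\cdot)$ is convex and lower semicontinuous.*

(ii) *If $0<t<1$ and $f(x^t,y)<0$, then $f(x,x^t)\le0$.*

(iii) *If $f(x,y)<0$, then $f(x^t,y)<0$ for all small $t>0$.*

*Then the set $S_f=\{\bar x\in K:f(\bar x,y)\ge0\ \forall y\in K\}$ is nonempty.*

*If in addition $f(x,x^t)=tf(x,y)$ for all $x,y\in\Omega$ and $t\in[0,1]$, then for each $x\in K$ there is $z\in\overline{\operatorname{co}}\,S_f$ with $f(x,z)\le0$.*

*Proof* Put $G=K\setminus\operatorname{cl}S_f$. For $x\in G$, let
$$O(x)=\{y\in\operatorname{int}\Omega:f(x,y)<0\},\qquad D(x)=\{t(y-x):t>0,\ y\in O(x)\},$$
and let $D(x)=\emptyset$ for $x\in K\setminus G$. By (i) and Lemma 3.2, $O(x)$ and $D(x)$ are open and convex, and $0\notin D(x)$.

If $x\in G$, there is $y\in K$ with $f(x,y)<0$. Moving $y$ slightly toward a point of $K\cap\operatorname{int}\Omega$, we see that $O(x)\cap K\ne\emptyset$. Hence $S=\operatorname{cl}S_f$. Taking convex combinations with a point of $O(x)$, we also obtain
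$$x\in G,\ y\in\Omega,\ f(x,y)\le0\quad\Rightarrow\quad y-x\in\operatorname{cl}D(x).\tag{11}$$

To verify (D2), let $x\in G$ and $y-x\in D(y)$. Then $f(y,y')<0$ for some $y'=y+t(y-x)\in\Omega$ with $t>0$. Since $y$ lies strictly between $x$ and $y'$, (ii) gives $f(x,y)\le0$, and (11) applies.

To verify (D1), fix $x\in G$. Let $D^\circ$ be the set of all $d$ such that $(x,d)$ is an interior point of the graph of $D$ in $K\times X$. It is an open convex subset of $D(x)$, stable under multiplication by positive numbers. By (1), it suffices to prove that $D^\circ$ is dense in $D(x)$. Consider the closed sets
$$E_n=\{y\in X:y-x'\in\operatorname{cl}D(x')\text{ for all }x'\in G\cap B(x,1/n)\}.$$

Let $y\in O(x)$. By (iii), there is an integer $j\ge2$ such that $q=x+(y-x)/j$ satisfies $f(q,y)<0$. For $x'\in G$ near $x$, the point $y'=y+(j-1)(x-x')$ lies in $\operatorname{int}\Omega$. It satisfies $f(q,y')<0$, by the continuity of $f(q,\cdot)$ at $y$. Since $q=x'+(y'-x')/j$, condition (ii) gives $f(x',q)\le0$. By (11), $q\in E_n$ for some $n$. Thus
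$$O(x)\subseteq\bigcup_{j,n}\big(x+j(E_n-x)\big).$$
By Baire's theorem, the union of the interiors of these closed sets contains a dense subset of $O(x)$.

If $x+d\in\operatorname{int}E_n$, then for $(x',d')\in K\times X$ near $(x,d)$ we have $x'\in G\cap B(x,1/n)$ and
$$d'\in\operatorname{int}E_n-x'\subseteq\operatorname{int}\operatorname{cl}D(x')=D(x').$$
So $d\in D^\circ$. This proves the required density.

Theorem 5.1 now gives $\operatorname{cl}S_f\ne\emptyset$. Under the additional assumption, $f(x,\cdot)\le0$ on $R(x)$, and the last assertion also follows from Theorem 5.1. □

The following is our main existence theorem.

**Theorem 5.3** *Let $I$ be a singleton, and let* (H1)–(H3) *hold. If $F$ is weakly quasimonotone and hemicontinuous, then Problem* P3 *has a solution. In the linear case, the following also hold:*

(a) *For each $x\in K$, the closed convex hull of the solution set contains a point $z$ with $F(x)(z-x)\subseteq-C(x)$.*

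(b) *If $Y=\mathbb R$, $C(x)=[0,\infty)$ and $F$ has convex weak\* compact values, then every solution of Problem* P3 *solves Problem* P2.

*Proof* Define
$$f(x,y)=\max\{\xi_{C(x)}(\zeta):\zeta\in\Psi(x,y)\}.$$
By (H1), (H2) and Lemma 3.4, $f$ satisfies condition (i) of Theorem 5.2. Moreover, $f(x,y)<0$ means that $\Psi(x,y)\subseteq-\operatorname{int}C(x)$, and $f(x,y)\le0$ means that $\Psi(x,y)\subseteq-C(x)$. So condition (iii) is the hemicontinuity of $F$.

For $0<t<1$ and $u\in F(x^t)$, (H1) gives
$$(1-t)\psi(u,x^t,x)+t\psi(u,x^t,y)\in C(x^t).$$
Consequently,
$$\Psi(x^t,y)\subseteq-\operatorname{int}C(x^t)\quad\Rightarrow\quad\Psi(x^t,x)\subseteq\operatorname{int}C(x^t).\tag{12}$$
Condition (ii) follows from (12) and weak quasimonotonicity. Theorem 5.2 yields a solution, and also (a).

Under the assumptions of (b), the minimax theorem [19] gives, for a solution $\bar x$,
$$\max_{u\in F(\bar x)}\min_{y\in K}u(y-\bar x)=\min_{y\in K}\max_{u\in F(\bar x)}u(y-\bar x)\ge0.$$
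This proves (b). □

Assumption (H3) can be dropped in the linear case if continuity along segments is replaced by semicontinuity on $K$.

**Theorem 5.4** *Let $I$ be a singleton and $\Omega=K$. Consider the linear case with a constant cone $C$. Assume that $F$ is weakly quasimonotone and that, for each $d\in X$, the map $x\mapsto F(x)d$ is upper semicontinuous on $K$ with compact values. Then Problem* P3 *has a solution, and assertions* (a) *and* (b) *of Theorem 5.3 hold.*

*Proof* Put $h(x,d)=\max\xi_C(F(x)d)$ and $D(x)=\{d:h(x,d)<0\}$. The function $h$ is upper semicontinuous in $x$, and sublinear and lower semicontinuous in $d$.

Let $x_n\to x$ and $d_n\to d$. The sublinear function $H=\sup_nh(x_n,\cdot)$ is finite and lower semicontinuous, hence continuous. Therefore
$$\limsup h(x_n,d_n)\le\limsup\big(h(x_n,d)+H(d_n-d)\big)\le h(x,d),$$
which gives (D1).

If $y-x\in D(y)$, weak quasimonotonicity gives $h(x,y-x)\le0$. If also $e\in P(x)$, then $y-x+t(e-x)\in D(x)$ for all $t>0$. This gives (D2). Existence and (a) follow from Theorem 5.1, and (b) follows as before. □

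We now turn to systems.

**Theorem 5.5** *Let $I$ be arbitrary, and let* (H1)–(H3) *hold. If $\{F_i\}_{i\in I}$ is weakly pseudomonotone and hemicontinuous, then Problem* P3 *has a solution. If the cones are constant, this point also solves Problem* P5.

*Proof* Fix $a\in K$. For each $i$, freeze all variables except the $i$th at their values in $a$. Theorem 5.3 gives $\bar x_i\in K_i$ such that
$$\Psi_i((\bar x_i,a_{-i}),y_i)\not\subseteq-\operatorname{int}C_i(\bar x_i,a_{-i}),\qquad\forall y_i\in K_i.\tag{13}$$
Put $\bar x=(\bar x_i)_{i\in I}$, and suppose that $\Psi_i(\bar x,y_i)\subseteq-\operatorname{int}C_i(\bar x)$ for some $i$ and $y_i\in K_i$.

Let $w$ be obtained from $\bar x$ by replacing $\bar x_i$ with $\bar x_i+t(y_i-\bar x_i)$. For small $t>0$, hemicontinuity and the argument for (12) give $\Psi_i(w,\bar x_i)\subseteq\operatorname{int}C_i(w)$. Weak pseudomonotonicity, applied to the points $(\bar x_i,a_{-i})$ and $w$, now contradicts (13) with the test point $w_i$. The last assertion follows from Remark 2.1. □

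**Remark 5.1** The proof shows that the componentwise notion of [7] allows the inequalities to be solved separately. Coupled systems can be treated by Theorem 5.2. Let $I$ be finite, let (H2) and (H3) hold, and let $\psi_i(u,x_i,x_i)=0$. Problem P3 is then solvable whenever
$$f(x,y)=\sum_{i\in I}\max\xi_{C_i(x)}(\Psi_i(x,y_i))$$
satisfies conditions (i)–(iii) of that theorem. It suffices to test a point of $S_f$ with points differing from it in one component.

The next result is a surjectivity theorem of Browder–Minty type. Its condition (i) is the relaxed one-sided condition of [8, 9], with constant zero and the opposite sign.

**Corollary 5.1** *Let $X$ be a real reflexive Banach space, and let $F:X\to2^{X^*}$ have nonempty bounded closed convex values. Assume that the following conditions hold:*

(i) *For all $x,y\in X$ and $u\in F(x)$, there is $v\in F(y)$ with $(v-u)(y-x)\ge0$.*

(ii) *For all $x,d\in X$, the function $t\mapsto\max F(x+td)d$ is upper semicontinuous at $0^+$.*

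(iii) *$\min_{u\in F(x)}u(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.*

*Then $F(X)=X^*$.*

*Proof* For $b\in X^*$, the map $F-b$ is weakly pseudomonotone and hemicontinuous. By Theorem 5.3, it has a strong solution $\bar x$ on any ball $B(0,r)$, with some $\bar u\in F(\bar x)$. Testing with $0$ gives $(\bar u-b)(\bar x)\le0$. For large $r$, (iii) implies $\|\bar x\|<r$, and therefore $\bar u=b$. □

We close this section with two examples in the linear case.

**Example 5.1** Let $X=\Omega=\ell_2$, with unit vectors $e_n$, and let $K=B(0,5)$. Let $Y=\ell_2\times\mathbb R$ be ordered by $C=\{(y,\alpha):\|y\|\le\alpha\}$, and put
$$F(x)d=\Big(\big(2+\tfrac34\|x\|\big)d,\ \langle x-3e_1,d\rangle\Big).$$
Then $F(x)d\in-\operatorname{int}C$ if and only if
$$h(x,d):=\big(2+\tfrac34\|x\|\big)\|d\|+\langle x-3e_1,d\rangle<0.$$
Since $h(y,y-x)-h(x,y-x)\ge\frac14\|y-x\|^2$, the single-valued Lipschitz map $F$ is weakly pseudomonotone.

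For $n\ge2$, we have $\|4e_n-3e_1\|=5$, so $h(4e_n,\cdot)\ge0$. Thus $4e_n$ solves Problems P3 and P5. The weak limit $0$ of these points solves neither problem, because $h(te_1,e_1)<0$ for all small $t\ge0$.

**Example 5.2** Let $K=\Omega$ be the unit ball of $\ell_2$. Define $\tau(x)\in\ell_2$ by
$$\tau_k(x)=2^{-k}\max\big\{0,\ \tfrac1{20}-\|(x_k,x_{k+1},\dots)\|\big\}.$$
The map $\tau$ is continuous and never vanishes. The vector $T(x)=\tau(x)/\|\tau(x)\|$ has nonnegative coordinates, and $\langle T(x),x\rangle<1/20$. Put $q(x)=T(x)-x/10$. Then
$$\|q(x)\|\ge0.9,\qquad\|q(x)-q(y)\|\le\sqrt2+0.2<1.7.$$
Also $\langle q(x),x\rangle<0$ when $\|x\|=1$. Hence, for each $x\in K$, we have $x+tq(x)\in K$ for small $t>0$.

(a) Let $Y=\mathbb R$, $C=[0,\infty)$ and $F(x)=B(-q(x),0.85)$. This map is Hausdorff continuous, and (H1)–(H3) hold. Any two of its values intersect. Hence, if $\langle u,y-x\rangle\ge0$ for all $u\in F(x)$, then $\langle v,y-x\rangle\ge0$ for some $v\in F(y)$. So $F$ is pseudomonotone$^+$ in the sense of [7, Definition 5.1(iv)]. But $\langle u,q(x)\rangle<0$ for all $u\in F(x)$, and Problem P3 has no solution.

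(b) Let $Y=\ell_2$, let $F(x)$ be the identity operator, and let $C(x)=\{y:\langle q(x),y\rangle\le0\}$. The data are hemicontinuous and satisfy (H1)–(H3). Definition 2.1(i) would hold trivially if $C(y)$ were replaced by $C(x)$. Again Problem P3 has no solution.

## 6 Conclusions

We proved that, under (H1)–(H3), weak quasimonotonicity and hemicontinuity are sufficient for the existence of a weak solution of a generalized implicit vector variational inequality on a weakly compact convex set. Under weak pseudomonotonicity, the same holds for arbitrary systems. The proof replaces the intersection of weakly closed sets by the differentiation of a convex gap function. In the linear case, it also shows that the Minty inequality at any given point holds somewhere in the closed convex hull of the solution set.

Two limitations remain. We obtained strong solutions only for single-valued maps and for scalar linear problems with convex weak\* compact values. Also, we removed the interior point condition (H3) only under the stronger continuity assumption of Theorem 5.4. We do not know whether it can be removed under hemicontinuity alone.

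## References

1. Browder, F.E.: Nonlinear monotone operators and convex sets in Banach spaces. Bull. Am. Math. Soc. **71**, 780–785 (1965)
2. Hartman, P., Stampacchia, G.: On some non-linear elliptic differential-functional equations. Acta Math. **115**, 271–310 (1966)
3. Daniilidis, A., Hadjisavvas, N.: Existence theorems for vector variational inequalities. Bull. Aust. Math. Soc. **54**, 473–481 (1996)
4. Konnov, I.V., Yao, J.C.: On the generalized vector variational inequality problem. J. Math. Anal. Appl. **206**, 42–58 (1997)
5. Lee, G.M., Kum, S.: On implicit vector variational inequalities. J. Optim. Theory Appl. **104**, 409–425 (2000)
6. Allevi, E., Gnudi, A., Konnov, I.V.: Generalized vector variational inequalities over product sets. Nonlinear Anal. **47**, 573–582 (2001)
7. Al-Homidan, S., Ansari, Q.H., Schaible, S.: Existence of solutions of systems of generalized implicit vector variational inequalities. J. Optim. Theory Appl. **134**, 515–531 (2007)
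8. Beyn, W.-J., Rieger, J.: A numerical method for the solution of relaxed one-sided Lipschitz algebraic inclusions. arXiv:1308.3639 (2013)
9. Rieger, J., Weth, T.: On the solvability of relaxed one-sided Lipschitz inclusions in Hilbert spaces. arXiv:1501.00380 (2015)
10. Rockafellar, R.T.: On the maximality of sums of nonlinear monotone operators. Trans. Am. Math. Soc. **149**, 75–88 (1970)
11. Aussel, D., Hadjisavvas, N.: On quasimonotone variational inequalities. J. Optim. Theory Appl. **121**, 445–450 (2004)
12. Davis, W.J., Figiel, T., Johnson, W.B., Pełczyński, A.: Factoring weakly compact operators. J. Funct. Anal. **17**, 311–327 (1974)
13. Troyanski, S.L.: On locally uniformly convex and differentiable norms in certain non-separable Banach spaces. Stud. Math. **37**, 173–180 (1971)
14. Phelps, R.R.: Convex Functions, Monotone Operators and Differentiability, 2nd edn. Lecture Notes in Mathematics, vol. 1364. Springer, Berlin (1993)
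15. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
16. Gerth, C., Weidner, P.: Nonconvex separation theorems and some applications in vector optimization. J. Optim. Theory Appl. **67**, 297–320 (1990)
17. Asplund, E.: Farthest points in reflexive locally uniformly rotund Banach spaces. Isr. J. Math. **4**, 213–216 (1966)
18. Marcotte, P.: A new algorithm for solving variational inequalities with application to the traffic assignment problem. Math. Program. **33**, 339–351 (1985)
19. Sion, M.: On general minimax theorems. Pac. J. Math. **8**, 171–176 (1958)
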